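\documentclass[a4paper,final,reqno]{amsart}

\usepackage{bm,enumerate}
\usepackage{amsthm,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\bm{\mathsf{#1}}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\I}{\mat I_m}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}
\newcommand{\CC}{\mathbb{C}^{m\times m}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}

\title[A sharp Sassenfeld characterization of H-matrices]{A sharp form of the Sassenfeld characterization of H-matrices}
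\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wihler has shown that a complex $m\times m$ matrix is a (non-singular) H-matrix if and only if its \emph{Sassenfeld index} with respect to some H-matrix preconditioner is less than~1. We prove a sharp quantitative form of this theorem. For $0<\theta<1$, every H-matrix has a preconditioner of index at most~$\theta$ whose $\infty$-norm distance from the non-H-matrices is larger by a factor of at least $(1-\theta/m)^{-m}$, and this factor is optimal for all $m$ and~$\theta$. We also remove the H-matrix hypothesis from the characterization: the H-matrices are exactly the matrices reached from non-singular diagonal matrices by repeated use of the criterion. At most $\min\{m,1+\lceil\ln\kappa\rceil\}$ steps are needed, where $\kappa$ is a condition number of the comparison matrix. For $m\ge2$ the first bound is attained, and the second is optimal up to an additive constant. By contrast, it is NP-complete to decide whether a rational H-matrix satisfies Sassenfeld's classical criterion after reordering.
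\end{abstract}

\maketitle

\section{Introduction}

A simple test for the convergence of the Gau\ss-Seidel method goes back to Sassenfeld~\cite{Sas51}. For a matrix $\mat A=[a_{ij}]\in\CC$ without zeros on the diagonal, it asks whether the recursively defined numbers
\begin{equation}\label{eq:SF}
s_i=\frac{1}{|a_{ii}|}\Bigg(\sum_{j<i}|a_{ij}|s_j+\sum_{j>i}|a_{ij}|\Bigg),\qquad i=1,\ldots,m,
\end{equation}
are all less than~1. The matrices that pass this test are also called Nekrasov matrices. They and many of their generalizations form subclasses of the set $\set H_m$ of (non-singular) H-matrices; see, e.g., \cite{Szu95,Kol19,Kol20}. Wihler~\cite{Wih22} extended the test to an arbitrary preconditioner $\mat P\in\set H_m$ by means of the \emph{Sassenfeld index}
\begin{equation}\label{eq:s}
\mu(\mat A,\mat P):=\norm{\mat s(\mat A,\mat P)},\qquad
\mat s(\mat A,\mat P):=\M(\mat P)^{-1}\abs{\mat A-\mat P}\mat e,
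\end{equation}
where $\M(\mat P)$ is the comparison matrix of $\mat P$, and $\mat e=(1,\ldots,1)^\top$. Taking for $\mat P$ the lower triangular part of $\mat A$, including the diagonal, gives~\eqref{eq:SF}. His main result \cite[Thm.~4.4]{Wih22} states that
\begin{equation}\label{eq:W}
\set H_m=\set S_m:=\{\mat A\in\CC:\ \mu(\mat A,\mat P)<1\text{ for some }\mat P\in\set H_m\}.
\end{equation}
The inclusion $\set S_m\subseteq\set H_m$ can also be derived from the theory of H-splittings of Frommer and Szyld~\cite{FS92}. The reverse inclusion is proved by choosing $\mat P=\mat A$. Thus \eqref{eq:W} does not say how much better behaved than $\mat A$ the preconditioner can be, and it describes H-matrices in terms of H-matrices.

This note addresses both points. Let $\delta(\mat A)$ be the distance, in the $\infty$-norm, from $\mat A$ to the complement of $\set H_m$. For all $\mat A\in\CC$ and $0<\theta<1$ we will show that
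\begin{equation}\label{eq:intro}
\frac{\delta(\mat A)}{(1-\theta/m)^m}
\le\sup\{\delta(\mat P):\ \mat P\in\set H_m,\ \mu(\mat A,\mat P)\le\theta\}
\le\frac{\delta(\mat A)}{1-\theta},
\end{equation}
where $\sup\emptyset:=0$, and that neither constant can be improved. The identity~\eqref{eq:W} follows by merely observing when these quantities are positive. The upper bound is a standard perturbation estimate; our contribution is the lower bound and its optimality. Since $(1-\theta/m)^{-m}>\eu^\theta$, a fixed gain is available regardless of the size and conditioning of $\mat A$. This allows us to pass from any H-matrix to a diagonal matrix through a logarithmic number of preconditioners, and we determine the worst-case number up to an additive constant. In terms of the dimension $m\ge2$ alone, the worst-case number is exactly~$m$.

The closest construction that we know is due to Ahmadinejad, Jambulapati, Saberi, and Sidford~\cite{AJSS19}. They connect an M-matrix $\mat A$ to a diagonally dominant matrix through uniform shifts $\mat A+\alpha\I$, with $\alpha$ varying geometrically, and measure contraction in norms adapted to the matrix. The Sassenfeld index, however, is tied to the unweighted $\infty$-norm, and here uniform shifts may need a number of steps that is linear in the condition number (Ex.~\ref{ex:shift}). We use instead a non-uniform shift obtained from an obstacle problem. Its analysis borrows an idea from Aldous and Shepp~\cite{AS87} and O'Cinneide~\cite{OC91}, who proved that the Erlang distribution is the least variable phase-type distribution of a given order.

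\subsection*{Outline}
In \S\ref{sc:H} we recall the required facts on H-matrices. The estimates for the Sassenfeld index are derived in \S\ref{sc:SI}, the central one being Prop.~\ref{pr:shift}. In \S\ref{sc:SM} we introduce chains of preconditioners and prove our two main results, the sharp equivalence~\eqref{eq:intro} (Thm.~\ref{thm:main}) and the characterization of $\set H_m$ by chains (Thm.~\ref{thm:chain}). There we also show what goes wrong with sparse and with Gau\ss-Seidel preconditioners. Some closing remarks follow in \S\ref{sc:concl}.

\subsection*{Notation}
The relations $\succeq$, $\succ$ and the modulus $\abs{\,\cdot\,}$ are understood entry-wise. We write $\diag(\mat A)$ and $\off(\mat A)$ for the diagonal and off-diagonal parts of $\mat A$, $\I$ for the identity, and $\norm{\cdot}$ for the maximum norm and the associated row-sum norm. Strict diagonal dominance always refers to rows. Euler's number is denoted by~$\eu$.

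\section{H-matrices and their margin}\label{sc:H}

The comparison matrix of $\mat A\in\CC$ is $\M(\mat A):=\abs{\diag(\mat A)}-\abs{\off(\mat A)}$, and $\mat A\in\set H_m$ means that $\M(\mat A)$ is a non-singular M-matrix. For $\mat A\in\set H_m$ we define the \emph{margin} and the \emph{condition number}
\[
\delta(\mat A):=\norm{\M(\mat A)^{-1}}^{-1},\qquad
\kappa(\mat A):=\norm{\M(\mat A)^{-1}\abs{\diag(\mat A)}},
\]
and we put $\delta(\mat A):=0$ for $\mat A\notin\set H_m$. The following facts will be used; for the first two see~\cite[Ch.~6]{BP94}.

\begin{enumerate}[(F1)]
\item We have $\mat A\in\set H_m$ if and only if $\M(\mat A)\mat u\succ\mat 0$ for some $\mat u\succ\mat 0$. We call such a vector a \emph{scaling vector} of $\mat A$. In particular, H-matrices have no zeros on the diagonal.\medskip

\item If $\mat A\in\set H_m$, then $\M(\mat A)^{-1}\succeq\abs{\diag(\mat A)}^{-1}\succeq\mat 0$. Hence $\M(\mat A)^{-1}$ preserves both $\succeq$ and $\succ$, and
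\[
\delta(\mat A)^{-1}=\norm{\M(\mat A)^{-1}\mat e},\qquad
\kappa(\mat A)=1+\norm{\M(\mat A)^{-1}\abs{\off(\mat A)}\mat e}.
\]

\item By the triangle inequality, $\M(\mat A)\succeq\M(\mat P)-\abs{\mat A-\mat P}$ for all $\mat A,\mat P\in\CC$.\medskip

\item The margin is the $\infty$-norm distance from $\mat A$ to $\CC\setminus\set H_m$. Indeed, for $\mat A\in\set H_m$ let $\delta=\delta(\mat A)$ and $\mat u=\delta\,\M(\mat A)^{-1}\mat e$, so that $\norm{\mat u}=u_j=1$ for some~$j$. By (F3), $\mat u$ is a scaling vector of every $\mat X$ with $\norm{\mat X-\mat A}<\delta$. On the other hand, $|a_{jj}|\ge\delta$ by (F2). Decreasing $|a_{jj}|$ by $\delta$ and increasing the other moduli in column $j$ by $\delta$ produces a matrix $\mat X$ with $\norm{\mat X-\mat A}=\delta$ and $\M(\mat X)\mat u=\mat 0$.
\end{enumerate}

\section{Estimates for the Sassenfeld index}\label{sc:SI}

We start with the perturbation bound, which quantifies the inclusion $\set S_m\subseteq\set H_m$.

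\begin{proposition}\label{pr:pert}
Let $\mat A\in\CC$ and $\mat P\in\set H_m$ with $\mu:=\mu(\mat A,\mat P)<1$. Then $\mat A\in\set H_m$, and
\[
\delta(\mat A)\ge(1-\mu)\,\delta(\mat P),\qquad (1-\mu)\,\kappa(\mat A)\le\kappa(\mat P).
\]
\end{proposition}

\begin{proof}
Put $\nu:=((1-\mu)\delta(\mat P))^{-1}$ and $\mat u:=\M(\mat P)^{-1}\mat e+\nu\,\mat s(\mat A,\mat P)\succ\mat 0$. Then $\norm{\mat u}\le(1-\mu)\nu+\nu\mu=\nu$, and (F3) gives
\[
\M(\mat A)\mat u\succeq\mat e+\abs{\mat A-\mat P}(\nu\mat e-\mat u)\succeq\mat e.
\]
Thus $\mat A\in\set H_m$ and $\M(\mat A)^{-1}\mat e\preceq\mat u$, which proves the first bound. Next, let $\mat x:=\M(\mat A)^{-1}\abs{\off(\mat A)}\mat e\succeq\mat 0$, so that $\norm{\mat x}=\kappa(\mat A)-1$. Again by (F3),
\[
\M(\mat P)\mat x\preceq\abs{\off(\mat A)}\mat e+\abs{\mat A-\mat P}\mat x
\preceq\abs{\off(\mat P)}\mat e+\kappa(\mat A)\abs{\mat A-\mat P}\mat e.
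\]
Applying $\M(\mat P)^{-1}$ and taking norms yields $\kappa(\mat A)-1\le\kappa(\mat P)-1+\mu\,\kappa(\mat A)$.
\end{proof}

The next result goes in the opposite direction and is the core of this note.

\begin{proposition}[Diagonal shift]\label{pr:shift}
Let $\mat A\in\set H_m$, $\mat w\succ\mat 0$, and $0<\theta<1$. Then there is $\mat P\in\set H_m$ with $\off(\mat P)=\off(\mat A)$ such that
\[
\mu(\mat A,\mat P)\le\theta\qquad\text{and}\qquad
\norm{\M(\mat P)^{-1}\mat w}\le\left(1-\frac{\theta}{m}\right)^m\norm{\M(\mat A)^{-1}\mat w}.
\]
\end{proposition}

\begin{proof}
Let $\mat u:=\M(\mat A)^{-1}\mat w$ and $\tau:=(1-\theta/m)^m\norm{\mat u}>0$.

\emph{Step 1: Construction of $\mat P$.} Consider the obstacle problem
\begin{equation}\label{eq:obst}
v_i=\min\Bigg\{\tau,\ \frac{1}{|a_{ii}|}\Bigg(w_i+\sum_{j\ne i}|a_{ij}|v_j\Bigg)\Bigg\},\qquad i=1,\ldots,m.
\end{equation}
The right-hand side defines a continuous, order-preserving map of $[0,\tau]^m$ into itself. Its iterates, started at $\mat 0$, therefore increase to a solution $\mat v$. This solution satisfies $0<v_i\le\tau$ and $(\M(\mat A)\mat v)_i\le w_i$, with equality in the latter whenever $v_i<\tau$. Hence the diagonal matrix $\mat N$ with entries
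\[
n_i:=\frac{w_i-(\M(\mat A)\mat v)_i}{v_i}\ge0
\]
fulfills $n_iv_i=\tau n_i$ for all $i$. Define $\mat P$ by $\off(\mat P):=\off(\mat A)$ and $p_{ii}:=a_{ii}(1+n_i/|a_{ii}|)$, and write $\mat R=[r_{ij}]:=\M(\mat P)$. Then
\[
\abs{\mat A-\mat P}=\mat N,\qquad\mat R=\M(\mat A)+\mat N,\qquad\mat R\mat v=\mat w.
\]
Thus $\mat P\in\set H_m$ by (F1), and $\norm{\M(\mat P)^{-1}\mat w}\le\tau$. It remains to bound $\mat s:=\mat s(\mat A,\mat P)=\mat R^{-1}\mat N\mat e$.

\emph{Step 2: A convexity inequality.} Suppose that $\norm{\mat s}>\theta$. Since $\tau s_i/v_i\ge s_i\ge0$, there is $c\in(0,1]$ such that the largest of the numbers $z_i:=c\tau s_i/v_i$ lies in $(\theta,1)$. After relabeling the indices, we may assume that
\[
0=:z_0\le z_1\le\dots\le z_m,\qquad\theta<z_m<1.
\]
From $\mat R\mat s=\mat N\mat e$ we obtain
\begin{equation}\label{eq:z}
\sum_{j=1}^mr_{ij}v_jz_j=c\tau n_i=c\,n_iv_i,\qquad i=1,\ldots,m.
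\end{equation}
Define $1=\varphi_0\le\varphi_1\le\dots\le\varphi_m$ by
\[
\varphi_i:=\prod_{l=1}^i\frac{1}{1-(z_l-z_{l-1})}.
\]
Then $\varphi_l-\varphi_{l-1}=\varphi_l(z_l-z_{l-1})$. Summing these identities, we find $\varphi_j-\varphi_i\ge\varphi_i(z_j-z_i)$ for $j>i$, and $\varphi_i-\varphi_j\le\varphi_i(z_i-z_j)$ for $j<i$. In other words,
\begin{equation}\label{eq:convex}
\varphi_j\ge\varphi_i(1-z_i+z_j),\qquad1\le i\le m,\quad0\le j\le m,
\end{equation}
with equality for $j=i$.

\emph{Step 3: Comparison with $\mat u$.} Let $y_i:=v_i\varphi_i$. As $r_{ij}\le0$ for $j\ne i$, it follows from \eqref{eq:convex} and~\eqref{eq:z} that
\[
(\mat R\mat y)_i\le\varphi_i\sum_{j=1}^mr_{ij}v_j(1-z_i+z_j)
=\varphi_i(1-z_i)w_i+c\,n_iy_i\le w_i+n_iy_i,
\]
where the last step uses \eqref{eq:convex} with $j=0$. Hence $\M(\mat A)\mat y\preceq\mat w$, and so $\mat y\preceq\mat u$ by~(F2). Moreover, since $z_m$ is maximal, \eqref{eq:z} gives
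\[
c\,n_mv_m\ge z_m\sum_{j=1}^mr_{mj}v_j=z_mw_m>0.
\]
Thus $n_m>0$, which forces $v_m=\tau$. Finally, the inequality of arithmetic and geometric means yields $\varphi_m\ge(1-z_m/m)^{-m}$. We arrive at
\[
\norm{\mat u}\ge y_m=\tau\varphi_m>\tau\left(1-\frac\theta m\right)^{-m}=\norm{\mat u},
\]
a contradiction. Therefore $\mu(\mat A,\mat P)\le\theta$.
\end{proof}

The number $(1-z/m)^{-m}$ is the exponential moment of the Erlang distribution with $m$ phases and mean~$z$. Steps 2 and~3 are a matrix version, for this moment, of the extremal property established in~\cite{AS87,OC91}.

A more elementary source of preconditioners is given next.

\begin{lemma}\label{lm:col}
Let $\mat u$ be a scaling vector of $\mat A\in\set H_m$. Suppose that $\mat P$ differs from $\mat A$ only in columns $j$ with $u_j=\norm{\mat u}$, and that $\M(\mat P)=\M(\mat A)+\abs{\mat A-\mat P}$. Then $\mat P\in\set H_m$ and $\mu(\mat A,\mat P)<1$.
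\end{lemma}

\begin{proof}
Normalize $\norm{\mat u}=1$. Then $\M(\mat P)\mat u\succ\abs{\mat A-\mat P}\mat u=\abs{\mat A-\mat P}\mat e\succeq\mat 0$. Hence $\mat P\in\set H_m$ by (F1), and $\mat s(\mat A,\mat P)\prec\mat u\preceq\mat e$ by (F2).
\end{proof}

To prove optimality we need restrictions that hold for \emph{every} preconditioner of index less than~1. For $\mat X\in\set H_m$ we write $q_{ij}(\mat X):=|x_{ij}|/|x_{ii}|$, and abbreviate $q_i(\mat X):=q_{i,i-1}(\mat X)$.

\begin{lemma}[Entry-wise bounds]\label{lm:entry}
Let $\mat A,\mat P\in\set H_m$ with $\mu(\mat A,\mat P)<1$, and let $\mat s=\mat s(\mat A,\mat P)$. Then, for $i\ne j$,
\begin{align}
s_i&\ge q_{ij}(\mat A)\,s_j,\label{eq:e1}\\
s_i&\ge q_{ij}(\mat P)\,s_j+\frac{|q_{ij}(\mat A)-q_{ij}(\mat P)|}{\max\{1,q_{ij}(\mat A)\}}.\label{eq:e2}
\end{align}
\end{lemma}

\begin{proof}
Dropping non-negative terms from row $i$ of $\M(\mat P)\mat s=\abs{\mat A-\mat P}\mat e$, we get
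\begin{equation}\label{eq:row}
|p_{ii}|s_i\ge|p_{ij}|s_j+|a_{ii}-p_{ii}|+|a_{ij}-p_{ij}|.
\end{equation}
Since $0\le s_i,s_j\le1$, this implies
\[
|a_{ii}|s_i\ge|p_{ii}|s_i-|a_{ii}-p_{ii}|\ge\left(|p_{ij}|+|a_{ij}-p_{ij}|\right)s_j\ge|a_{ij}|s_j,
\]
which is~\eqref{eq:e1}. With $b=q_{ij}(\mat A)$, $c=q_{ij}(\mat P)$, and $x=|a_{ii}|/|p_{ii}|$, the bound \eqref{eq:row} also gives $s_i\ge cs_j+|1-x|+|bx-c|$. Now \eqref{eq:e2} follows from $|b-c|\le b|1-x|+|bx-c|$.
\end{proof}

Our last estimate is designed to be iterated. Let $\beta_i:=i^2/(i-1)^2$ for $2\le i\le m$, and define
\[
F(\mat X):=\max_{1\le j\le m}\ \prod_{i=2}^j\min\{\beta_i,q_i(\mat X)\},\qquad\mat X\in\set H_m,
\]
where the empty product equals~1.

\begin{lemma}\label{lm:F}
If $\mat A,\mat P\in\set H_m$ and $\mu(\mat A,\mat P)<1$, then $\sqrt{F(\mat A)}\le\sqrt\eu\,\big(\sqrt{F(\mat P)}+1\big)$.
\end{lemma}

\begin{proof}
For $i\ge2$ let $b_i:=\min\{\beta_i,q_i(\mat A)\}$ and $c_i:=\min\{b_i,q_i(\mat P)\}$. With $\mat s=\mat s(\mat A,\mat P)$ we have
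\begin{equation}\label{eq:two}
s_i\ge b_is_{i-1}\qquad\text{and}\qquad s_i\ge c_is_{i-1}+\frac{b_i-c_i}{\beta_i}.
\end{equation}
Indeed, the first bound follows from~\eqref{eq:e1}, and it coincides with the second if $c_i=b_i$. Otherwise $c_i=q_i(\mat P)<b_i\le q_i(\mat A)$. The second bound then follows from~\eqref{eq:e2}, because $x\mapsto(x-c_i)/\max\{1,x\}$ is non-decreasing and $\max\{1,b_i\}\le\beta_i$.

Put $v_j:=\prod_{i=2}^jc_i$, $W:=\big(\sqrt{F(\mat P)}+1\big)^2$, and $\sigma_j:=Ws_j$. Since $v_j\le F(\mat P)$ and $v_j\le\prod_{i=2}^j\beta_i=j^2$, we see that $\max\{v_j,\sigma_j\}\le W$ and
\[
\sqrt{\beta_iv_{i-1}}=\sqrt{v_{i-1}}+\frac{\sqrt{v_{i-1}}}{i-1}\le\sqrt W.
\]
Therefore the two bounds in~\eqref{eq:two} combine to
\begin{equation}\label{eq:sigma}
\sigma_i\ge c_i\sigma_{i-1}+(b_i-c_i)\max\{v_{i-1},\sigma_{i-1}\}.
\end{equation}
The function $h_i(x):=\eu^x((1-x)v_i+\sigma_i)$ has derivative $\eu^x(\sigma_i-xv_i)$. Its maximum on $[0,1]$ is thus attained at $x_i:=\sigma_i/v_i$ if $\sigma_i<v_i$, and at $x_i:=1$ otherwise. In both cases $(1-x_i)v_i+\sigma_i=\max\{v_i,\sigma_i\}$. Using $v_i=c_iv_{i-1}$ and~\eqref{eq:sigma}, we infer that
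\[
h_i(x_i)\ge h_i(x_{i-1})\ge b_i\,\eu^{x_{i-1}}\max\{v_{i-1},\sigma_{i-1}\}=b_i\,h_{i-1}(x_{i-1}).
\]
As $h_1(x_1)\ge h_1(0)\ge1$, it follows that $\prod_{i=2}^jb_i\le h_j(x_j)\le\eu W$ for every~$j$. Hence $F(\mat A)\le\eu W$.
\end{proof}

\section{Sassenfeld matrices and Sassenfeld chains}\label{sc:SM}

\subsection{Definitions}

We refine the set $\set S_m$ from~\eqref{eq:W} in two ways. The first records the quality of the best preconditioner, and the second records how the preconditioner is itself certified.

\begin{definition}[Preconditioned margin]
For $\mat A\in\CC$ and $0<\theta<1$ let
\[
\delta_\theta(\mat A):=\sup\{\delta(\mat P):\ \mat P\in\set H_m,\ \mu(\mat A,\mat P)\le\theta\},\qquad\sup\emptyset:=0.
\]
\end{definition}

Thus $\mat A\in\set S_m$ if and only if $\delta_\theta(\mat A)>0$ for some $\theta$.

\begin{definition}[Sassenfeld chains]
A \emph{Sassenfeld chain} of length $k\ge0$ for $\mat A\in\CC$ is a sequence $\mat P_0,\ldots,\mat P_k=\mat A$ in $\CC$, where $\mat P_0$ is diagonal and non-singular, and
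\[
\mu(\mat P_l,\mat P_{l-1})<1,\qquad l=1,\ldots,k.
\]
The \emph{depth} $\ell(\mat A)$ is the least length of such a chain, and $\ell_\theta(\mat A)$ is the least length of a chain whose indices are all at most $\theta$; the value is $\infty$ if there is no such chain. We let $\set S_m^k:=\{\mat A\in\CC:\ell(\mat A)\le k\}$.
\end{definition}

No H-matrix property is assumed here. By Prop.~\ref{pr:pert} and induction, each $\mat P_l$ automatically belongs to $\set H_m$, so that the next index is well-defined. The set $\set S_m^1$ consists exactly of the strictly diagonally dominant matrices. Indeed, if $\mat P$ is diagonal and $\mu(\mat A,\mat P)<1$, then $\sum_{j\ne i}|a_{ij}|<|p_{ii}|-|a_{ii}-p_{ii}|\le|a_{ii}|$; for the converse take $\mat P=\diag(\mat A)$.

\subsection{Sharp characterization of H-matrices}

We can now prove the quantitative form of~\eqref{eq:W}.

\begin{theorem}\label{thm:main}
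Let $m\ge1$ and $0<\theta<1$. Every $\mat A\in\CC$ satisfies
\begin{equation}\label{eq:main}
\left(1-\frac\theta m\right)^{-m}\delta(\mat A)\le\delta_\theta(\mat A)\le(1-\theta)^{-1}\delta(\mat A).
\end{equation}
For $\mat A\in\set H_m$, the lower bound is already achieved by a preconditioner with $\off(\mat P)=\off(\mat A)$. For each $m$ and $\theta$, both constants in~\eqref{eq:main} are best possible.
\end{theorem}

\begin{proof}
The upper bound follows from Prop.~\ref{pr:pert}. It is attained for $\mat A=\I$, as $\mat P=(1-\theta)^{-1}\I$ shows. The lower bound is trivial for $\mat A\notin\set H_m$, and otherwise it is Prop.~\ref{pr:shift} with $\mat w=\mat e$.

To see that the lower bound is optimal, let $b:=(1-\theta/m)^{-1}>1$ and $\eps>0$. Consider the lower bidiagonal matrix $\mat A\in\set H_m$ with
\[
a_{11}=\eps,\qquad a_{ii}=1,\quad a_{i,i-1}=-b\qquad(2\le i\le m).
\]
Forward substitution gives $\delta(\mat A)^{-1}=b^{m-1}\eps^{-1}+\sum_{k=0}^{m-2}b^k$. Let $\mat P\in\set H_m$ be any matrix with $\mu(\mat A,\mat P)\le\theta$. Put $\mat s:=\mat s(\mat A,\mat P)$, $\mat t:=\mat e-\mat s$, and $\mat v:=\M(\mat P)^{-1}\mat e$, so that
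\[
t_i\ge1-\theta>0,\qquad0<v_i\le\delta(\mat P)^{-1},\qquad i=1,\ldots,m.
\]
The first rows of the systems for $\mat s$ and $\mat v$ give $|p_{11}|s_1\ge|p_{11}|-\eps$ and $|p_{11}|v_1\ge1$, whence $t_1/v_1\le\eps$. For $i\ge2$ we have $v_i\ge q_i(\mat P)v_{i-1}$. Furthermore, \eqref{eq:e2} yields $s_i\ge q_i(\mat P)s_{i-1}+1-q_i(\mat P)/b$, that is,
\[
t_i\le q_i(\mat P)\left(t_{i-1}-\frac\theta m\right).
\]
Both factors on the right are positive, because $t_i>0$. Consequently,
\[
\frac{t_i}{v_i}\le\frac{t_{i-1}-\theta/m}{v_{i-1}}\le\frac{t_{i-1}}{v_{i-1}}-\frac\theta m\,\delta(\mat P).
\]
Summing over $i$, we obtain
\[
(1-\theta)\,\delta(\mat P)\le\frac{t_m}{v_m}\le\eps-\frac{(m-1)\theta}{m}\,\delta(\mat P),
\]
and so $\delta(\mat P)\le b\eps$. Therefore $\delta_\theta(\mat A)/\delta(\mat A)\le b^m+\eps\sum_{k=1}^{m-1}b^k$, which tends to $b^m$ as $\eps\to0$.
\end{proof}

Our second main result generates all H-matrices from the diagonal ones, and counts the steps.

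\begin{theorem}\label{thm:chain}
Let $m\ge2$.
\begin{enumerate}[(a)]
\item It holds that $\set S_m^0\subsetneq\set S_m^1\subsetneq\dots\subsetneq\set S_m^m=\set H_m$.
\item Every $\mat A\in\set H_m$ satisfies
\[
\ell(\mat A)\le1+\lceil\ln\kappa(\mat A)\rceil,
\]
and there is $\mat A\in\set H_m$ with $\kappa(\mat A)\ge m^2$ and $\ell(\mat A)>\ln\kappa(\mat A)-3$.
\item For every $\mat A\in\set H_m$ and $0<\theta<1$,
\[
\frac{\ln\kappa(\mat A)}{-\ln(1-\theta)}\le\ell_\theta(\mat A)\le1+\left\lceil\frac1\theta\ln\frac{\kappa(\mat A)}{\theta}\right\rceil.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} We already know that $\set S_m^k\subseteq\set H_m$ for all $k$. We claim that $\ell(\mat A)\le r$ whenever $\mat A$ has a scaling vector $\mat u$ with $r$ distinct entries; this gives $\set S_m^m=\set H_m$. If $r=1$, then $\mat A$ is strictly diagonally dominant. For $r\ge2$, normalize $\norm{\mat u}=1$, and let $\lambda<1$ be the second largest value among the entries of $\mat u$. Form $\mat P$ from $\mat A$ by dividing $a_{jj}$ by $\lambda$ for all $j$ with $u_j=1$. By Lem.~\ref{lm:col}, $\mat P\in\set H_m$ and $\mu(\mat A,\mat P)<1$. The vector $\mat u'$ with entries $\min\{u_i,\lambda\}$ takes $r-1$ distinct values. Since $|p_{ii}|u_i'=|a_{ii}|u_i$ and $\mat u'\preceq\mat u$, it satisfies $\M(\mat P)\mat u'\succeq\M(\mat A)\mat u\succ\mat 0$. The claim follows by induction.

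Next we show, by induction on $n=2,\ldots,m$, that for $\mat A\in\set H_m$,
\begin{equation}\label{eq:ind}
q_i(\mat A)\ge n-1\quad\text{for }2\le i\le n\qquad\Longrightarrow\qquad\ell(\mat A)\ge n.
\end{equation}
For $n=2$ this holds because $\mat A$ is not strictly diagonally dominant. Let $n\ge3$, let $\mat P$ precede $\mat A$ in a shortest chain, and put $\mat s=\mat s(\mat A,\mat P)$. For $2\le i\le n-1$, the bounds \eqref{eq:e2} and~\eqref{eq:e1} give
\[
1-\frac{q_i(\mat P)}{q_i(\mat A)}\le s_i\le\frac{s_{i+1}}{q_{i+1}(\mat A)}<\frac1{n-1}.
\]
Hence $q_i(\mat P)\ge n-2$ for these $i$. Thus $\ell(\mat P)\ge n-1$, which proves~\eqref{eq:ind}. Now take the matrix with unit diagonal, entries $a_{i,i-1}=-(n-1)$ for $2\le i\le n$, and zeros elsewhere. It has the scaling vector $u_i=n^{\min\{i,n\}}$ with $n$ distinct entries, so its depth is exactly~$n$. As $\set S_m^0\ne\set S_m^1$ is clear, all inclusions are strict.

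\emph{Upper bounds in (b) and (c).} Let $\mat w:=\abs{\off(\mat A)}\mat e+\delta(\mat A)\mat e\succ\mat 0$. By (F2), we have $\norm{\M(\mat A)^{-1}\mat w}\le\kappa(\mat A)$. Apply Prop.~\ref{pr:shift} $n\ge0$ times in succession, starting from $\mat A$ and always using the same $\mat w$ and $\theta$. The last matrix $\mat Q$ satisfies $\off(\mat Q)=\off(\mat A)$, and therefore
\[
\mat s(\mat Q,\diag(\mat Q))=\abs{\diag(\mat Q)}^{-1}\abs{\off(\mat A)}\mat e
\prec\abs{\diag(\mat Q)}^{-1}\mat w\preceq\M(\mat Q)^{-1}\mat w.
\]
It follows that
\[
\mu(\mat Q,\diag(\mat Q))<\left(1-\frac\theta m\right)^{mn}\kappa(\mat A).
\]
Since $(1-\theta/m)^m\le\eu^{-\theta}$, the right-hand side is at most $\theta$ for $n=\lceil\theta^{-1}\ln(\kappa(\mat A)/\theta)\rceil$. Then $\diag(\mat Q),\mat Q,\ldots,\mat A$ is a chain of length $n+1$ as required in~(c). For (b), choose $\theta=m(1-\eu^{-1/m})\in(0,1)$ and $n=\lceil\ln\kappa(\mat A)\rceil$; the right-hand side then equals $\eu^{-n}\kappa(\mat A)\le1$.

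\emph{Lower bounds in (b) and (c).} Non-singular diagonal matrices have $\kappa=1$. Along a chain of length $k$ with indices at most $\theta$, Prop.~\ref{pr:pert} therefore gives $\kappa(\mat A)\le(1-\theta)^{-k}$, which completes~(c).

For (b), let $\mat A$ be lower bidiagonal with unit diagonal and $a_{i,i-1}=-\beta_i$. The entries of $\mat A^{-1}$ are $i^2/j^2$ for $j\le i$, so that
\[
F(\mat A)=m^2,\qquad m^2\le\kappa(\mat A)=m^2\sum_{j=1}^mj^{-2}<2m^2.
\]
Take a chain of length $k=\ell(\mat A)\ge1$, and put $f_l:=\sqrt{F(\mat P_l)}$. Since $\mat P_1$ is strictly diagonally dominant, $f_1=1$. By Lem.~\ref{lm:F} and $\sqrt\eu>3/2$, we have $f_{l+1}+3\le\sqrt\eu\,(f_l+3)$. Hence $m=f_k<4\eu^{(k-1)/2}$, and $\kappa(\mat A)<32\,\eu^{k-1}<\eu^{k+3}$.
\end{proof}

\begin{example}[Uniform shifts]\label{ex:shift}
The logarithmic bounds cannot be obtained from shifts $\mat A+\alpha\I$ with $\alpha\ge0$. For $b>1$ consider
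\[
\mat A=\begin{pmatrix}1&0\\-b&1\end{pmatrix},\qquad\kappa(\mat A)=1+b.
\]
Suppose that $0\le\alpha<\alpha'$ and $\mu(\mat A+\alpha\mat I_2,\mat A+\alpha'\mat I_2)<1$. Then $s_1=(\alpha'-\alpha)/(1+\alpha')$, and \eqref{eq:e1} gives
\[
1>s_2\ge\frac{b\,s_1}{1+\alpha}=\frac b{1+\alpha}-\frac b{1+\alpha'}.
\]
Strict diagonal dominance requires $b/(1+\alpha)<1$. Reaching it from $\alpha=0$ therefore takes more than $b-1=\kappa(\mat A)-2$ steps.
\end{example}

\subsection{Application to splitting methods}

For $\mat A,\mat P\in\set H_m$ it holds that $\norm{\I-\mat P^{-1}\mat A}\le\mu(\mat A,\mat P)$; see \cite[Prop.~3.2]{Wih22}. With the preconditioner from Thm.~\ref{thm:main}, the iteration
\[
\mat P\mat x_{n+1}=(\mat P-\mat A)\mat x_n+\mat b
\]
for $\mat A\mat x=\mat b$ thus satisfies $\norm{\mat x-\mat x_n}\le\theta^n\norm{\mat x-\mat x_0}$. One might hope for an analogue of Thm.~\ref{thm:main} in which $\mat P$ gains sparsity rather than margin. In the worst case, however, only one column can be saved.

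\begin{proposition}[Sparse preconditioners]
Let $m\ge2$. For every $\mat A\in\set H_m$ there is $\mat P\in\set H_m$ with $\mu(\mat A,\mat P)<1$ and at most $(m-1)^2$ non-zero off-diagonal entries. This number cannot be lowered.
\end{proposition}

\begin{proof}
Take a scaling vector $\mat u$, delete the off-diagonal entries of one column $j$ with $u_j=\norm{\mat u}$, and apply Lem.~\ref{lm:col}. For the second assertion, let $\mat A$ have unit diagonal and, for $i,j<m$,
\[
a_{ij}=-1/m\quad(i\ne j),\qquad a_{mj}=-m,\qquad a_{im}=0.
\]
Then $(1,\ldots,1,m^2)^\top$ is a scaling vector. Suppose that $\mu(\mat A,\mat P)<1$ and $p_{ij}=0$ for some $j<m$ and $i\ne j$. If $i=m$, then \eqref{eq:e2} gives $s_m\ge1$. If $i<m$, then \eqref{eq:e2} gives $s_i\ge1/m$, and \eqref{eq:e1} gives $s_m\ge ms_i\ge1$. Both cases are impossible.
\end{proof}

Finally, we return to the Gau\ss-Seidel preconditioner. Matrices that pass the test~\eqref{eq:SF} after a simultaneous permutation of rows and columns are known as Gudkov matrices; cf.~\cite{Szu95,Kol19}. They are hard to recognize, even among H-matrices.

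\begin{proposition}[Gau\ss-Seidel preconditioners]
It is NP-complete to decide whether the rows and columns of a given rational H-matrix can be permuted simultaneously so that all numbers in~\eqref{eq:SF} are less than~1.
\end{proposition}

\begin{proof}
A permutation is checked by one triangular solve, so the problem is in NP. We reduce from the following form of the feedback arc set problem, which is NP-complete~\cite{Kar72}. Given a loop-free digraph on $\{1,\ldots,n\}$ with arc set $E$, and an integer $1\le r\le|E|$, decide whether some ordering of the vertices has at least $r$ backward arcs, i.e., arcs $(i,j)$ with $j$ before~$i$.

Let $[g_{ij}]$ be the adjacency matrix and $d_i:=\sum_jg_{ij}$. Put
\[
m:=n+1,\qquad\eps:=\frac1{4n^3},\qquad T:=\frac n2-\frac\eps2\left(r-\frac12\right)>0,
\]
and define $\mat A:=\I-\mat B$, where $\mat B\succeq\mat 0$ is given by $b_{mm}=0$ and
\[
b_{ij}=\eps g_{ij},\qquad b_{im}=\frac12-\eps d_i,\qquad b_{mj}=\frac1T\qquad(1\le i,j\le n).
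\]
Let $u_m=1$ and $u_i=\frac12-\frac\eps2d_i+\eta$ for $i\le n$, with $0<\eta<\eps/(4n)$. Then $(\mat B\mat u)_i\le\frac12-\frac\eps2d_i+\eps d_i\eta<u_i$ for $i\le n$. Also $\sum_{i\le n}u_i=\frac n2-\frac\eps2|E|+n\eta<T$, that is, $(\mat B\mat u)_m<u_m$. Hence $\mat A\in\set H_m$.

Fix an ordering of $\{1,\ldots,m\}$, and let $J$ be the set of indices placed before~$m$. For this ordering, the recursion~\eqref{eq:SF} reads
\[
s_i=\frac12-\eps\sum_{j\text{ before }i}g_{ij}(1-s_j)\quad(i\in J),\qquad
Ts_m=\sum_{i\in J}s_i+n-|J|.
\]
By induction, $\frac12-\eps n\le s_i\le\frac12$ for $i\in J$. If $|J|<n$, then $Ts_m\ge\frac{n+1}2-\eps n^2>T$, and the test fails. If $|J|=n$ and there are $f\le n^2$ backward arcs, then $2\eps nf\le\frac12$, and so
\[
\frac n2-\frac\eps2\left(f+\frac12\right)\le Ts_m\le\frac n2-\frac\eps2f.
\]
In this case $s_m<1$ holds if and only if $f\ge r$, which completes the reduction.
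\end{proof}

\section{Conclusions}\label{sc:concl}

We have replaced the identity $\set H_m=\set S_m$ by a two-sided estimate whose constants are optimal in every dimension and for every prescribed index $0<\theta<1$. We have also shown that the generalized Sassenfeld criterion generates all H-matrices from the non-singular diagonal ones, in at most $\min\{m,1+\lceil\ln\kappa(\mat A)\rceil\}$ steps. These are structural results, and we do not claim a faster linear solver: the preconditioner obtained from~\eqref{eq:obst} has the sparsity pattern of $\mat A$, and its construction uses the value of $\norm{\M(\mat A)^{-1}\mat w}$.

\end{document}
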